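# Disincentivizing Polarization Can Replace Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that never explores can trap a user forever after one unlucky impression. Borgs, Chayes, Ikeokwu and Vitercik proposed a cap on personalization under which each of $n$ users sees each of $k$ categories at least $\gamma$ times as often as the average user does. We ask whether a platform that obeys this cap still needs to explore. The cap guarantees no exploration, since it allows a category to be withdrawn from everyone. In fact, deleting the confidence bonus from their algorithm gives regret $\Omega(nT)$ over $T$ rounds for every fixed $\gamma\in(0,1)$.

We show that this failure comes from a single biased statistic. Once it is replaced, a greedy platform has regret $\tilde O\big(n\sqrt{kT/\gamma}+(k+\gamma\sqrt n)T\big)$ on every instance, with no diversity, gap or variance assumption. For $\gamma\le\frac12$, all three terms are tight for this policy. Thus, for fixed $\gamma$ and at least as many users as rounds, greedy recommendation matches the guarantee of the Upper-Confidence-Bound (UCB) algorithm. We also determine how far the rule can be weakened for fringe content. If a category chosen by an $x$-fraction of myopic users is shown to everyone with probability $\gamma x^\alpha$, then the $\sqrt T$ rate survives exactly when $\alpha\le2$.

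## 1 Introduction

A filter bubble can form because a platform knows what a user likes. It can also form because the platform is mistaken and has stopped collecting the evidence that would correct it. The usual remedy for the second kind of bubble is deliberate exploration, which a platform focused on immediate engagement may never undertake.

Borgs et al. [5] address the first kind with a *personalization cap*: whatever is shown to the population must also be shown, in proportion, to each individual. They treat the cap as a constraint on learning and show that a UCB algorithm copes with it. In this paper, we ask the reverse question: **can the cap do the exploring?**

The answer is not evident. A category that looks bad to everyone is shown to no one, and the cap never brings it back. A category with few supporters is shown so rarely that it may take very long to gain more. We show that in a large population, categories nevertheless recover at essentially the statistically optimal speed.

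### 1.1 Our contributions

#### 1.1.1 Modeling contributions

Every capped policy can be described by *votes*. Each user votes for a category. She sees her own vote with probability $1-\gamma$ and a random user's vote with probability $\gamma$. The optimal vote combines her own mean reward with the population's.

We first estimate the population's mean by averaging the users' current estimates, and show that this fails. Greedy sampling makes individual estimates pessimistic, and averaging passes the pessimism on to users who had made no error. This leads to the policy **Greedy**, which takes the population estimate from the initial showing of each category. We also study **myopic users**, who cast their own votes, under a family of nonlinear exposure rules.

#### 1.1.2 Technical contributions

**Regret upper bound.** Theorem 5.1 bounds the regret of Greedy for arbitrary reward distributions on $[0,1]$. The policy has no tuning parameter and does not know $T$. For fixed $\gamma\in(0,1)$ and $n\ge T$, the worst-case rates compare as follows.

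| Policy | Explores deliberately | Regret |
|---|---|---|
| Greedy with no cap (folklore) | no | $\Theta(nT)$ |
| $n$-UCB under the cap [5] | yes | $\tilde O(n\sqrt{kT})$ |
| $n$-UCB with its bonus deleted (Theorem 3.1) | no | $\Theta(nT)$ |
| Greedy under the cap (Theorem 5.1) | no | $\tilde O(n\sqrt{kT})$ |

**Key challenge.** Exposure is generated by the very votes it has to correct. The fraction of users who never underestimate a category by $\epsilon$ can be of order $\epsilon$, and relying on these users alone proves only a $T^{2/3}$ bound. We show that after $m$ impressions the corresponding fraction is nearly $\epsilon\sqrt m$, and we bootstrap this growth. The argument must allow these users to vote for other good categories, and it must not lose a factor exponential in $k$.

**Regret lower bounds.** For $\gamma\le\frac12$, Theorem 5.4 determines the worst-case regret of Greedy jointly in $n,k,T$ and $\gamma$, up to logarithmic factors. In particular, the term linear in $T$ is real, although its cost per user vanishes as $n$ grows.

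**Nonlinear rules.** Borgs et al. close by suggesting caps that scale nonlinearly with group size, to avoid amplifying fringe groups. Theorem 5.5 finds what power-law rules of this kind cost in learning speed. There is a phase transition at the quadratic rule.

### 1.2 Related work

Celis et al. [6] impose fixed bounds on exposure probabilities. A fixed positive lower bound supplies exploration automatically, whereas the cap of [5] has none. Borgs et al. prove the $n$-UCB bound above. They also show that every capped policy has worst-case regret $\Omega(n\sqrt T)$ when $k=2$, $\gamma\le\frac12$ and $n>100$.

Three other lines of work are close to ours.

- *Guarantees for greedy algorithms.* Known positive results use a shared parametric model with diverse contexts or users [3, 11, 12], many near-optimal arms [4], or an identifiable reward structure [14]. Without such structure, greedy play generally fails [2, 14]. Our users have unrelated, arbitrary reward distributions. The event that a sample mean never falls below a given level is central to [2, 4], and we use it too.
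- *Exploration from independent histories.* Immorlica et al. [10] obtain $\tilde O(\sqrt T)$ regret from myopic agents by designing a hierarchy of independent focus groups; see also [9]. The idea that independent luck can substitute for optimism is present in their work. They assume common mean rewards in $[\frac13,\frac23]$ and a constant number of arms. Our users are heterogeneous, there is no designed information structure, and the leading term grows as $\sqrt k$.
- *Adaptive sampling bias.* Persistent underestimation of avoided options is known as the hot stove effect [8], and the negative bias of adaptively collected means is studied in [13]. Denrell and Le Mens [7] observed that other people's choices can make a person resample an avoided option. Our results give worst-case rates for a mechanism of this kind.

Our device of charging regret to votes for under-sampled categories resembles the use of unsaturated arms in the analysis of Thompson sampling [1].

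## 2 Notation and model

Logarithms are natural, $C$ denotes absolute constants, and $\lambda=\log(kT)$. The notation $\tilde O$ hides powers of $\lambda$.

**Problem definition.** We use Formulation 1 of [5]. Showing category $j\in[k]$, where $k\ge2$, to user $i\in[n]$ gives an independent reward from an unknown distribution on $[0,1]$ with mean $\mu_{ij}$. In round $t$, user $i$ is shown a category $A_i(t)$ drawn from a distribution $p_i(t)$ that may depend on the history. The draws may be independent or correlated across users. For a parameter $\gamma\in(0,1)$, the cap requires
$$p_i(t)\ge\gamma\,\bar p(t)\qquad\text{for all }i,$$
where a bar denotes the average over users. The regret $R_T$ is $T$ times the best expected one-round reward under the cap, minus the platform's expected total reward.

**Scores.** Let $\kappa=\gamma/(1-\gamma)$. Define *scores* and *gaps* by
$$\theta_{ij}=\mu_{ij}+\kappa\bar\mu_j,\qquad \Delta_{ij}=\max_{j'}\theta_{ij'}-\theta_{ij}.$$
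The following elementary fact extends the mixture form found in [5] for two polarized groups.

**Lemma 2.1.** *Distributions $p_1,\dots,p_n$ satisfy the cap if and only if $p_i=(1-\gamma)q_i+\gamma\bar q$ for some distributions $q_1,\dots,q_n$. Their expected reward is then $(1-\gamma)\sum_i q_i\cdot\theta_i$.*

*Proof.* The displayed relation forces $\bar q=\bar p$, so it is equivalent to $q_i=(p_i-\gamma\bar p)/(1-\gamma)$. These vectors sum to one, and they are nonnegative exactly when the cap holds. The reward formula follows from $\sum_i\mu_i\cdot\bar q=\sum_i\bar\mu\cdot q_i$. ∎

**Voting policies.** Like $n$-UCB, all our policies show category $j$ to everyone in round $j\le k$. In each later round they assign user $i$ a vote $J_i(t)\in[k]$. Writing $x_j(t)$ for the fraction of votes for $j$, the platform plays
$$p_{ij}(t)=(1-\gamma)\mathbf 1\{J_i(t)=j\}+\gamma x_j(t).\tag{1}$$
Unless stated otherwise, sums over $t$ range over $k<t\le T$. Define the *loss* $L_T=\mathbb E\sum_{i,t}\Delta_{i,J_i(t)}$. By Lemma 2.1,
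$$(1-\gamma)L_T\le R_T\le nk+(1-\gamma)L_T.\tag{2}$$

Let $N_{ij}(t)$ be the number of times user $i$ has seen $j$ before round $t$, and let $\hat\mu_{ij}(t)$ be her average reward from those impressions. Ties between votes go to the smallest index.

## 3 A first attempt to remove exploration

Without a cap, greedy recommendation fails on a simple example. Suppose one category pays $\mathrm{Bernoulli}(\frac12)$ and the other pays $\frac14$. About half of the users first receive $0$ from the better category and never see it again.

Under the cap, the obvious policy is $n$-UCB with its confidence bonus set to zero. By Lemma 2.1, it votes for
$$J_i(t)=\arg\max_j\Big\{\hat\mu_{ij}(t)+\frac{\kappa}{n}\sum_{u=1}^n\hat\mu_{uj}(t)\Big\}.\tag{3}$$
This policy also fails, however large the population is.

**Theorem 3.1.** *For every $\gamma\in(0,1)$ and all $n,T\ge10^5/(1-\gamma)$, there is an instance with $k=2$ on which policy (3) has regret $\Omega(\gamma(1-\gamma)^2nT)$.*

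The instance has one group with noisy rewards and one with deterministic rewards. Members of the noisy group resample a category when they overestimate it, but not when they underestimate it. Their average estimate therefore falls by a constant. This makes the deterministic group, for whom the category is optimal, abandon it before it has spread. The proof is in Appendix B.

## 4 Greedy approaches that learn

### 4.1 A greedy platform

Section 3 suggests that the population's mean should not be estimated from adaptively collected data. Let $\hat b_j$ be the average of the $n$ rewards in round $j\le k$. The policy **Greedy** plays (1) with
$$J_i(t)=\arg\max_j\{\hat\mu_{ij}(t)+\kappa\hat b_j\}.$$
Each user's own estimates still use all of her data. There is no bonus, and the only randomization is the mixing in (1).

### 4.2 Myopic users and nonlinear rules

Our analysis covers a more general *greedy process*. Fix $\alpha\ge1$ and real offsets $c_j$, and define gaps and loss using the scores $\theta_{ij}=\mu_{ij}+c_j$. Votes maximize $\hat\mu_{ij}(t)+\hat c_j$, where $\hat c$ is determined by the first $k$ rounds. With $f(x)=\gamma x^\alpha$, content is drawn from
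$$p_{ij}(t)=f(x_j(t))+\Big(1-\sum_{j'}f(x_{j'}(t))\Big)\mathbf 1\{J_i(t)=j\}.$$
Each user sees her own vote with probability at least $1-\gamma$. We write $\zeta=2\max_j|\hat c_j-c_j|$.

Greedy is the case $\alpha=1$, $c=\kappa\bar\mu$, $\hat c=\kappa\hat b$. The case $c=\hat c=0$ describes **myopic users**, each of whom requests the category she has enjoyed most so far. Their loss measures how much worse their requests are than their true favorites.

When the offsets are exact, any positive $\gamma$ makes the long-run loss of the *whole population* independent of its size.

**Theorem 4.1.** *If $\hat c=c$, then almost surely $\sum_i\Delta_{i,J_i(t)}$ is eventually constant in $t$. Its final value $\ell$ satisfies $\mathbb E e^{\ell}\le2^k$, and hence $\mathbb E\ell\le k\log2$.*

With no cap, the example opening Section 3 has $\mathbb E\ell=n/8$. The proof of the theorem is in Appendix C.

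## 5 Regret analysis

We now determine how quickly the population learns.

### 5.1 Regret upper bound

**Theorem 5.1.** *For every instance, every $\gamma\in(0,1)$ and every $T\ge16$, Greedy satisfies*
$$R_T\le Cn\sqrt{\frac{(1-\gamma)kT}{\gamma}}\,(\log\log T)^{3/2}+C\lambda^3\Big(\frac{nk}{\gamma}+(k+\gamma\sqrt n)\,T\Big).$$
*In particular, $R_T=\tilde O(n\sqrt{kT})$ for fixed $\gamma$ and $n\ge T\ge k$.*

For $k=2$, fixed $\gamma\le\frac12$ and $n\ge T$, the lower bound of [5] shows that deliberate exploration can improve the worst-case regret by at most logarithmic factors.

The theorem follows from two lemmas that hold for every greedy process. Define
$$\Lambda_j(t)=\sum_{k<s<t}f(x_j(s)),\qquad m_j(t)=\max\{1,\lfloor\Lambda_j(t)/2-\lambda\rfloor\}.$$
With high probability, a given user has seen $j$ at least $m_j(t)$ times. Let
$$V_i(t)=\min_j\{\Delta_{ij}+m_j(t)^{-1/2}\}\le1.$$
This quantity is small once some category that suits user $i$ has been widely shown. The first lemma says that it controls the loss.

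**Lemma 5.2.** $\displaystyle L_T\le2\,\mathbb E\sum_{i,t}V_i(t)+n\sqrt{\frac{2kT}{1-\gamma}}+nT\,\mathbb E\zeta+kT\lambda+n.$

The second lemma says that $V_i(t)$ is rarely large. Let
$$K(M)=kT^{1-1/\alpha}\big(3(M+\lambda)/\gamma\big)^{1/\alpha}.$$

**Lemma 5.3.** *Let $\epsilon=2^{-l}$ for an integer $l\ge1$, and let $1=M_0<\dots<M_H=\epsilon^{-2}$ be integers. Put $y_h=\epsilon\sqrt{M_h}$ and $\rho_h=y_h/\big(4\sqrt{\log(e/y_h)}\big)$. Let $W_\epsilon$ be the number of pairs $(i,t)$ with $V_i(t)>(3H+1)\epsilon$ if $\zeta\le\epsilon$, and let $W_\epsilon=0$ otherwise. Then*
$$\mathbb EW_\epsilon\le C\sum_{h=0}^{H-1}\left(\frac{nK(M_{h+1})}{\rho_h}+\frac{kT\lambda}{(1-\gamma)\rho_h}+\frac{nk}{(1-\gamma)\epsilon^2}\right).$$

*Proof sketch.* Place a user at level $h$ if some category with gap at most $3h\epsilon$ has $m_j(t)\ge M_h$. About a $\rho_h$-fraction of the users stalled at level $h$ will never again underestimate that category by more than $\epsilon$. Most of their votes go to categories that are nearly as good. Since these users are stalled, those categories have $m_j(t)<M_{h+1}$. But votes create exposure, so at most $nK(M_{h+1})$ such votes can ever be cast.

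For $\alpha=1$, a ladder with $O(\log\log T)$ levels makes $\sum_hM_{h+1}/\rho_h=O(\epsilon^{-2})$, which yields Theorem 5.1. The full proofs are in Appendix D.

### 5.2 Regret lower bound

**Theorem 5.4.** *For $\gamma\le\frac12$ and $T\ge\max\{2k,16\}$, the worst-case regret of Greedy is*
$$\tilde\Theta\Big(\min\Big\{nT,\ n\sqrt{kT/\gamma}+(k+\gamma\sqrt n)T\Big\}\Big).$$
*The lower bound holds without logarithmic factors.*

Each term has its own cause. The first is the wait for enough shared impressions to correct an underestimate. The term $kT$ comes from categories whose only supporter is unlucky. The term $\gamma\sqrt n\,T$ comes from categories that are withdrawn because of noise in their first showing. The proof is in Appendix E.

### 5.3 Loss under nonlinear rules

Raising $\alpha$ reduces the exposure given to content with few supporters. Up to $\alpha=2$, this leaves the exponent of $T$ unchanged.

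**Theorem 5.5.** *Fix $k\ge2$, $\gamma\le\frac12$ and $\alpha\ge1$. For $T\ge\max\{2k,16\}$ and $n\ge\sqrt T$, the worst-case loss of myopic users is*
$$\tilde\Theta\big(nT^{\max\{1/2,\ 1-1/\alpha\}}\big),$$
*with constants depending on $k$, $\gamma$ and $\alpha$.*

For $\alpha<2$, the slowest part of the ladder is the top, where estimates are being refined. For $\alpha>2$, it is the bottom, where a small group of supporters is trying to grow. The proof is in Appendix F.

## 6 Conclusions and discussion

A rule designed to expose users to one another's interests also lets a greedy platform discover each user's own interests, at nearly the rate of UCB. This requires a large population and care in estimating the population's mean. For fixed $n$ and $T\to\infty$, deliberate exploration is still better, as Theorem 5.4 shows.

We do not know whether the $\log\log T$ factor in Theorem 5.1 is needed. We have also not determined the sharp dependence on $1-\gamma$ as $\gamma\to1$.

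## References

[1] S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. COLT, 2012.

[2] K. Banihashem, M. Hajiaghayi, S. Shin and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.

[3] H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.

[4] M. Bayati, N. Hamidi, R. Johari and K. Khosravi. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. NeurIPS, 2020.

[5] C. Borgs, J. Chayes, C. Ikeokwu and E. Vitercik. Disincentivizing polarization in social networks. arXiv:2305.14537.

[6] L. E. Celis, S. Kapoor, F. Salehi and N. Vishnoi. Controlling polarization in personalization: An algorithmic framework. FAT*, 2019.

[7] J. Denrell and G. Le Mens. Interdependent sampling and social influence. *Psychological Review*, 2007.

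[8] J. Denrell and J. March. Adaptation as information restriction: The hot stove effect. *Organization Science*, 2001.

[9] B. Hedden and M. Raghavan. Algorithmic monoculture and its critics. arXiv:2604.06047.

[10] N. Immorlica, J. Mao, A. Slivkins and Z. S. Wu. Incentivizing exploration with selective data disclosure. EC, 2020; arXiv:1811.06026.

[11] E. H. Kang. Personalized alignment revisited: The necessity and sufficiency of user diversity. arXiv:2605.09119.

[12] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.

[13] X. Nie, X. Tian, J. Taylor and J. Zou. Why adaptively collected data have negative bias and how to correct for it. AISTATS, 2018.

[14] A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

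## A Tools used throughout

**The reward table.** Draw in advance an infinite sequence of rewards for each pair $(i,j)$, and use its $s$-th entry the $s$-th time $i$ sees $j$. Let $\xi_{ij}(s)$ be the average of the first $s$ entries minus $\mu_{ij}$. Put
$$\mathrm{err}_{ij}(t)=\xi_{ij}(N_{ij}(t)),\qquad D_{ij}(m)=\sup_{s\ge m}\,(-\xi_{ij}(s))^+\in[0,1].$$
Let $\mathcal F_t$ be generated by the entire table, any auxiliary coins used in the analysis, and the categories shown through round $t$. Given $\mathcal F_{t-1}$, the category $A_i(t)$ has law $p_i(t)$.

**Counting votes.** If $w_t\ge0$ is $\mathcal F_{t-1}$-measurable, then
$$(1-\gamma)\,\mathbb E\sum_tw_t\le\mathbb E\sum_tw_t\mathbf 1\{A_i(t)=J_i(t)\}.\tag{4}$$
This also holds conditionally on the table. Among the rounds with $A_i(t)=J_i(t)$, each pair $(j,s)$ occurs at most once as $(J_i(t),N_{i,J_i(t)}(t))$. We always use (4) together with this fact.

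**Greedy votes.** In a greedy process, the vote $J=J_i(t)$ satisfies, for every $j$,
$$\Delta_{iJ}\le\Delta_{ij}+\mathrm{err}_{iJ}(t)-\mathrm{err}_{ij}(t)+\zeta.\tag{5}$$

**Maxima.** If $Y\in[0,1]$, convexity gives $\mathbb Ee^{Y-2\mathbb EY}\le1$ and $\mathbb Ee^{\mathbb EY/2-Y}\le1$. If $Z_1,\dots,Z_r$ each satisfy $\mathbb Ee^{Z_a}\le1$, Jensen's inequality gives
$$\mathbb E\max_aZ_a^+\le\log(1+r).\tag{6}$$

**Lemma A.1.** *Fix $(i,j)$ and drop the subscripts. For $x,\epsilon>0$ and $m\ge1$:*

*(a) $\sum_{s\ge1}\mathbb P(\xi(s)\ge x)\le1/(2x^2)$ and $\mathbb ED(m)\le m^{-1/2}$.*

*(b) $\mathbb P(D(1)\ge x)\le e^{-x}$.*

*(c) If $y=\epsilon\sqrt m\le1$, then $\mathbb P(D(m)\le\epsilon)\ge y/\big(2\sqrt{\log(e/y)}\big)$.*

*Proof.* (a) The first bound follows by summing Hoeffding's bound $e^{-2sx^2}$. Sample means form a reverse martingale, so Doob's $L^2$ inequality gives $\mathbb ED(m)^2\le4\mathbb E\xi(m)^2\le1/m$.

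For the other parts, Doob's maximal inequality and $\mathbb E\xi(m)=0$ give
$$x\,\mathbb P(D(m)>x)\le\mathbb E[-\xi(m);D(m)>x]=\mathbb E[\xi(m);D(m)\le x].\tag{7}$$

(b) Let $P=\mathbb P(D(1)>x)$. If $x\ge\mu$, then $P=0$. Otherwise $\xi(1)\le1-x$, so (7) gives $xP\le(1-x)(1-P)$, that is, $P\le1-x$. In both cases $P\le e^{-x}$. Taking left limits in $x$ gives the claim.

(c) Let $\rho=\mathbb P(D(m)\le\epsilon)$, which is positive by (7). We may assume $\rho\le\frac12$. By Jensen's inequality and Hoeffding's lemma, for all $u>0$,
$$\exp\big(u\,\mathbb E[\xi(m)\mid D(m)\le\epsilon]\big)\le e^{u^2/(8m)}/\rho.$$
Optimizing $u$ bounds this conditional expectation by $\sqrt{\log(1/\rho)/(2m)}$. Now (7) gives
$$y\le\rho\sqrt{2\log(1/\rho)}\le\sqrt\rho.$$
Hence $\log(1/\rho)\le2\log(1/y)$. Substituting this into the first inequality gives $y\le2\rho\sqrt{\log(1/y)}$. ∎

## B Proofs about the first attempt (Section 3)

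*Proof of Theorem 3.1.* Let $g=\lfloor10^{-5}(1-\gamma)n\rfloor\ge1$ and $a=g/n$, so that $\kappa a\le10^{-5}$. Take disjoint sets $A,B$ of $g$ users each. Put $d_i=\delta:=\kappa a/20$ for $i\in B$, and $d_i=-\frac14$ otherwise.

Category 1 pays $\mathrm{Bernoulli}(\frac12)$ to members of $A$ and the constant $\frac12$ to everyone else. Category 2 pays user $i$ the constant $\frac12-d_i+\gamma\bar d\in[0,1]$. Then $\theta_{i1}-\theta_{i2}=d_i$.

Let $\beta(t)$ be the average of $\hat\mu_{i1}(t)$ over $A$. Under (3), user $i$ votes for category 1 exactly when
$$d_i+\big(\hat\mu_{i1}(t)-\tfrac12\big)+\kappa a\big(\beta(t)-\tfrac12\big)\ge0.$$
This has three consequences:

- Users outside $A\cup B$ never vote for 1.
- A member of $A$ votes for 1 only if $\hat\mu_{i1}(t)\ge0.7$, and always does if $\hat\mu_{i1}(t)>0.8$.
- Members of $B$ vote for 1 only if $\beta(t)\ge0.45$.

Run the policy forever. Call a member of $A$ *untouched* if her first reward from category 1 was $0$ and she has not seen it since. Let $\tau$ be the first round $t\ge3$ that begins with fewer than $0.48g$ untouched users. Let $Q$ count all votes for category 1 in rounds before $\tau$.

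Suppose that $t<\tau$ and at most $g/20$ members of $A$ vote for 1. Then
$$\beta(t)\le0.52\cdot0.8+0.05\cdot0.2<0.45,$$
so no member of $B$ votes for 1. Hence $Q$ is at most 21 times the total number of votes for 1 cast by $A$. By (4) and Lemma A.1(a) with $x=0.2$,
$$\mathbb EQ\le\frac{21\cdot12.5\,g}{1-\gamma}\le\frac{263g}{1-\gamma}.$$

An untouched user sees category 1 with probability $\gamma x_1(t)$. The expected number of users who cease to be untouched in rounds before $\tau$ is therefore at most $\gamma a\,\mathbb EQ\le g/200$. By Markov's inequality, this number exceeds $g/50$ with probability at most $\frac14$. With probability at least $\frac12$, round 3 begins with at least $g/2$ untouched users. Thus $\mathbb P(\tau=\infty)\ge\frac14$.

The expected number of votes for category 2 cast by $B$ through round $T$ is consequently at least $g(T-2)/4-\mathbb EQ\ge gT/8$. Each has gap $\delta$, so (2) gives $R_T\ge\gamma a^2nT/160$. Finally, $a\ge10^{-5}(1-\gamma)/2$. ∎

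## C Proofs about the long-run loss (Section 4)

*Proof of Theorem 4.1.* For nonempty $S\subseteq[k]$, let $d_i(S)=\min_{j\in S}\Delta_{ij}$ and $d(S)=\sum_id_i(S)$. Let $S^*$ be the set of categories that receive infinitely many votes.

If $j\in S^*$, then $p_{ij}(t)\ge f(1/n)$ infinitely often for every $i$. By the conditional Borel–Cantelli lemma, $N_{ij}(t)\to\infty$, so $\mathrm{err}_{ij}(t)\to0$. All sufficiently late votes lie in $S^*$. User $i$'s vote therefore eventually has gap $d_i(S^*)$, and $\ell=d(S^*)$.

Fix a category $j_i$ with $\Delta_{ij_i}=0$. Taking $j=j_i$ in (5) and letting $t\to\infty$ gives $d_i(S^*)\le D_{ij_i}(1)$. The variables $D_{ij_i}(1)$ are independent. For each fixed $S$, Lemma A.1(b) then gives
$$\mathbb P(S^*=S)\le\prod_i\mathbb P\big(D_{ij_i}(1)\ge d_i(S)\big)\le e^{-d(S)}.$$
Summing over $S$ gives $\mathbb Ee^\ell\le2^k$, and Jensen's inequality bounds $\mathbb E\ell$. ∎

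## D Proofs about the regret upper bound (Section 5.1)

Call user $i$ *late* if $N_{ij}(t)<m_j(t)$ for some $j$ and some $t>k$.

**Claim D.1.** *(a) Each user is late with probability at most $1/T$.*

*(b) For every integer $M\ge1$, at most $nK(M)$ pairs $(i,t)$ with $k<t\le T$ have $m_{J_i(t)}(t)<M$.*

*Proof.* (a) Since $p_{ij}(t)\ge f(x_j(t))$, the process $\exp(\Lambda_j(t)/2-N_{ij}(t)+1)$ is a nonnegative supermartingale that equals $1$ at $t=k+1$. If $N_{ij}(t)<m_j(t)$, it exceeds $e^\lambda=kT$. Apply Ville's maximal inequality and a union bound over $j$.

(b) If $m_j(t)<M$, then $\Lambda_j(t)<2(M+\lambda)$. The sum of $\gamma x_j(t)^\alpha$ over these rounds is thus at most $2(M+\lambda)+1\le3(M+\lambda)$. By Hölder's inequality, the sum of $x_j(t)$ over them is at most $K(M)/k$. Multiply by $n$ and sum over $j$. ∎

*Proof of Lemma 5.2.* For a vector $m\in[T]^k$, let $j_i(m)$ minimize $\Delta_{ij}+m_j^{-1/2}$. Define
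$$Z=\max_{m\in[T]^k}\Big(\sum_i\big[D_{i,j_i(m)}(m_{j_i(m)})-2m_{j_i(m)}^{-1/2}\big]\Big)^+.$$
For fixed $m$, the summands are independent. Lemma A.1(a) and (6) give $\mathbb EZ\le\log(1+T^k)\le k\lambda$.

Apply (5) with $j=j_i(m(t))$, and note that $-\mathrm{err}_{ij}(t)\le D_{ij}(m_j(t))+\mathbf 1\{i\text{ is late}\}$. Summing over users,
$$\sum_i\Delta_{i,J_i(t)}\le2\sum_iV_i(t)+Z+\#\{\text{late users}\}+n\zeta+\sum_i\mathrm{err}_{i,J_i(t)}(t).$$
For any $\eta>0$, (4) and Lemma A.1(a) give
$$\mathbb E\sum_t\mathrm{err}_{i,J_i(t)}(t)\le\eta T+\frac1{1-\gamma}\sum_{j,s}\mathbb E(\xi_{ij}(s)-\eta)^+\le\eta T+\frac{k}{1-\gamma}\int_\eta^\infty\frac{dx}{2x^2}.$$
The best $\eta$ makes the right side $\sqrt{2kT/(1-\gamma)}$. Sum the previous display over $t$ and use Claim D.1(a). ∎

*Proof of Lemma 5.3.* Say that user $i$ has *cleared level $h$* in round $t$ if some $j$ has $\Delta_{ij}\le3h\epsilon$ and $m_j(t)\ge M_h$. Level $0$ is always cleared, and clearing level $H$ implies $V_i(t)\le(3H+1)\epsilon$. Let $U_h(t)$ be the set of users who have cleared level $h$ but not level $h+1$. Then
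$$W_\epsilon\le\mathbf 1\{\zeta\le\epsilon\}\sum_{h<H}\sum_t|U_h(t)|.$$
Fix $h<H$ and write $\rho=\rho_h$.

*Step 1: lucky pairs.* Call $(i,j)$ *lucky* if
$$D_{ij}(M_h)\le\epsilon\qquad\text{and}\qquad\#\{(j',s):j'\ne j,\ \xi_{ij'}(s)>\epsilon\}\le k/\epsilon^2.$$
The two conditions are independent. The first has probability at least $2\rho$ by Lemma A.1(c). The second has probability at least $\frac12$ by Lemma A.1(a) and Markov's inequality. Using independent auxiliary coins, define indicators $Y_{ij}$ of mean exactly $\rho$ that equal $1$ only for lucky pairs. They are $\mathcal F_0$-measurable and independent across users.

*Step 2: lucky users are well represented.* For an ordering $\sigma$ of $[k]$, let $r_i(\sigma)$ be the first category in $\sigma$ with $\Delta_{ij}\le3h\epsilon$. The set $U_h(t)$ is determined by the nested sets $\{j:m_j(t)\ge M_{h+1}\}\subseteq\{j:m_j(t)\ge M_h\}$. It therefore belongs to a deterministic family $\mathcal U$ of at most $3^k$ sets.

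Let $Z$ be the maximum of $0$ and all the variables
$$\sum_{i\in U}\big(\rho/2-Y_{i,r_i(\sigma)}\big),\qquad\sum_{i=1}^n\big(Y_{i,r_i(\sigma)}-2\rho\big),$$
as $\sigma$ and $U\in\mathcal U$ vary. By (6), $\mathbb EZ\le\log\big(1+k!\,(3^k+1)\big)\le Ck\lambda$.

Now let $\sigma^*$ order the categories by the round in which $m_j(t)$ first reaches $M_h$. Categories that never reach it come last, and ties are broken by index. Put $r_i=r_i(\sigma^*)$ and $G=\{i:Y_{ir_i}=1\}$. Since $Z$ is a maximum over all orderings, on every outcome and for every $t$,
$$|U_h(t)|\le\frac2\rho\big(|U_h(t)\cap G|+Z\big),\qquad|G|\le2\rho n+Z.\tag{8}$$
If $i\in U_h(t)$, then $m_{r_i}(t)\ge M_h$, because each $m_j$ is nondecreasing. Moreover, $r_i$ is then already determined by $\mathcal F_{t-1}$.

*Step 3: few of their votes are wasted.* Call $(i,t)$ *wasted* if $i\in U_h(t)\cap G$, $J_i(t)\ne r_i$ and $\mathrm{err}_{i,J_i(t)}(t)>\epsilon$. By Step 2, this event is $\mathcal F_{t-1}$-measurable. By the second condition for luck, a user in $G$ has at most $\min\{T,k/\epsilon^2\}$ wasted rounds in which she is shown her vote. By (4) and (8), the expected number of wasted pairs is at most
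$$\frac1{1-\gamma}\Big(\frac{2\rho nk}{\epsilon^2}+T\,\mathbb EZ\Big).$$

*Step 4: the remaining votes create exposure.* Suppose that $\zeta\le\epsilon$, that $i\in U_h(t)\cap G$ is not late, and that $(i,t)$ is not wasted. Let $J=J_i(t)$. We claim that $\Delta_{iJ}\le3(h+1)\epsilon$.

This is clear if $J=r_i$. Otherwise $\mathrm{err}_{iJ}(t)\le\epsilon$. Also $N_{ir_i}(t)\ge M_h$, so $-\mathrm{err}_{ir_i}(t)\le\epsilon$. The claim follows from (5) with $j=r_i$.

Since $i$ has not cleared level $h+1$, we must have $m_J(t)<M_{h+1}$. By Claim D.1(b), there are at most $nK(M_{h+1})$ such pairs. Late users contribute at most $n\le nK(M_{h+1})$ further pairs in expectation.

Combining Steps 3 and 4 with (8),
$$\mathbb E\Big[\mathbf 1\{\zeta\le\epsilon\}\sum_t|U_h(t)|\Big]\le\frac2\rho\Big(2nK(M_{h+1})+\frac{2\rho nk}{(1-\gamma)\epsilon^2}+\frac{2T\,\mathbb EZ}{1-\gamma}\Big).$$
Summing over $h$ proves the lemma. ∎

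*Proof of Theorem 5.1.* We may assume $T>k$.

*Combining scales.* Fix $\epsilon_0>0$. Suppose that a ladder $(M_h)$ with $3H+1\le b$ has been chosen for each $\epsilon=2^{-l}\ge\epsilon_0$ with $l\ge1$, where $b\ge4$. If $V_i(t)>2b(\epsilon_0+\zeta)$, let $\epsilon$ be the largest power of two with $b\epsilon<V_i(t)$. Then $V_i(t)\le2b\epsilon$ and $\epsilon>\epsilon_0+\zeta$, so $(i,t)$ is counted by $W_\epsilon$. Thus, for every greedy process,
$$\sum_{i,t}V_i(t)\le2bnT(\epsilon_0+\zeta)+2b\sum_{\epsilon\ge\epsilon_0}\epsilon W_\epsilon.\tag{9}$$

*Choosing the ladder.* For $\epsilon=2^{-l}\ge1/T$, set $u_0=l$ and $u_{h+1}=\lfloor3u_h/4\rfloor$, stopping at $u_H=0$. Let $M_h=4^{l-u_h}$. We may take $b=O(\log\log T)$ for all these scales. Since $y_h=2^{-u_h}$,
$$\frac1{\rho_h}\le4\cdot2^{u_h}\sqrt{1+u_h},\qquad\frac{M_{h+1}}{\rho_h}\le\frac{16}{\epsilon^2}\,2^{-u_h/2}\sqrt{1+u_h}.$$
The $u_h$ are distinct integers in $[0,l]$. Hence $\sum_h1/\rho_h\le C\sqrt\lambda/\epsilon$ and $\sum_hM_{h+1}/\rho_h\le C/\epsilon^2$. For $\alpha=1$ we have $K(M)=3k(M+\lambda)/\gamma$, so Lemma 5.3 gives
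$$\epsilon\,\mathbb EW_\epsilon\le\frac{Cbnk}{\gamma(1-\gamma)\epsilon}+C\lambda^{3/2}\Big(\frac{nk}\gamma+\frac{kT}{1-\gamma}\Big).$$

*Summing.* Take $\epsilon_0=\sqrt{bk/(\gamma(1-\gamma)T)}\ge1/T$. Over the $O(\lambda)$ scales in (9), the first term sums geometrically to at most $CnT\epsilon_0$. Lemma 5.2 now gives
$$L_T\le Cb^{3/2}n\sqrt{\frac{kT}{\gamma(1-\gamma)}}+CbnT\,\mathbb E\zeta+Cb\lambda^{5/2}\Big(\frac{nk}\gamma+\frac{kT}{1-\gamma}\Big).$$
Each $\hat b_j$ is an average of $n$ independent $[0,1]$ variables and has mean $\bar\mu_j$. By the sub-Gaussian maximal inequality,
$$(1-\gamma)\,\mathbb E\zeta=2\gamma\,\mathbb E\max_j|\hat b_j-\bar\mu_j|\le\gamma\sqrt{2\log(2k)/n}.$$
Substitute into (2) and use $b\le C\sqrt\lambda$. ∎

## E Proofs about the regret lower bound (Section 5.2)

*Proof of Theorem 5.4.* The upper bound follows from $R_T\le nT$ and Theorem 5.1, since $k/\gamma\le\sqrt{kT/\gamma}$ whenever $T\ge k/\gamma$. For the lower bound we give three instances. Write $T'=T-k\ge T/2$ and note that $\kappa\le1$. All unspecified rewards are $0$.

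**Instance 1: regret $\Omega(\min\{n,k\}T)$.** Category $k$ pays $\frac18$ to everyone. For $j\le\min\{n,k-1\}$, category $j$ pays $\mathrm{Bernoulli}(\frac12)$ to user $j$. For that user, every other category has gap at least $\frac14$.

With probability $\frac12$, her first reward from $j$ is $0$. Then $j$ has estimated score $0$ for everyone, so it receives no votes and is never shown again. Hence $L_T\ge\min\{n,k-1\}T'/8$.

**Instance 2: regret $\Omega(\gamma\sqrt n\,T)$.** By Instance 1, we may assume $n\ge2$. Let $A$ be a set of $g=\lfloor n/2\rfloor$ users, and put $a=g/n$ and $\delta=\kappa\sqrt g/(32n)$. Category 2 pays $1$ to members of $A$. Category 1 pays members of $A$ a uniform draw from $\{0,\frac14\}$, and pays everyone else
$$w=\frac{7\kappa a/8+\delta}{1+\kappa(1-a)}\le\frac12.$$
For users outside $A$, category 1 has score $\kappa a+\delta$, category 2 has score $\kappa a$, and all others have score $0$. Members of $A$ never vote for category 1, since its estimated score for them is at most $\frac34$.

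We have $\hat b_1-\bar\mu_1=S/(8n)$, where $S$ is a sum of $g$ independent uniform signs. By symmetry and the Paley–Zygmund inequality, $\mathbb P(S\le-\sqrt g/2)\ge3/32$. On this event $\kappa(\hat b_1-\bar\mu_1)\le-2\delta$, so no one ever votes for category 1. Therefore
$$R_T\ge(1-\gamma)\cdot\tfrac3{32}\cdot\tfrac n2\cdot\delta T'=\Omega(\gamma\sqrt n\,T).$$

**Instance 3: regret $\Omega(n\min\{T,\sqrt{kT/\gamma}\})$.** By Instance 1, we may assume $n\ge16k$. Take $k-1$ disjoint groups of $g=\lfloor n/(16k)\rfloor\ge n/(32k)$ users. Put
$$a=g/n,\qquad m=\lceil4\gamma aT'\rceil,\qquad\delta=1/(8\sqrt m).$$
Category $j<k$ pays $\mathrm{Bernoulli}(\frac12)$ to group $j$. Category $k$ pays everyone the constant $v$ defined by $(1+\kappa)v=(1+\kappa a)/2-\delta$.

For a member of group $j$, every category other than $j$ has gap at least $\delta$. For anyone else, the estimated score of $j$ is at most $a$, while that of $k$ is at least $\frac38$. Hence $x_j(t)\le a$ in every round.

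Fix a user $i$ in group $j$. Let $E$ be the event that $\hat b_j\le\bar\mu_j$ and that $\xi_{ij}(s)<-\delta$ for all $s\in[m,2m]$.

The first condition has probability at least $\frac12$. The second holds if the simple random walk $2s\,\xi_{ij}(s)$ stays below $-\sqrt m/2$ on $[m,2m]$. This has positive probability for each $m$, and by Donsker's theorem the probability has a positive limit. Both conditions are decreasing events in the independent reward bits. Harris's inequality therefore gives $\mathbb P(E)\ge c_0$ for an absolute constant $c_0>0$.

Condition on a table in $E$. By (4), the expected number of votes that $i$ casts for $j$ while $N_{ij}<m$ is at most
$$2(m-1)\le8\gamma aT'\le T'/8.$$
She casts none while $m\le N_{ij}\le2m$. To get past $2m$, she must therefore see $j$ more than $m$ times without voting for it. The expected number of such impressions is at most $\gamma aT'\le m/4$, so this happens with probability at most $\frac14$. In expectation, she thus votes for $j$ in at most $T'/2$ rounds.

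It follows that $L_T\ge(k-1)g\,c_0\,\delta T'/2=\Omega(nT/\sqrt m)$. Since $m\le1+\gamma T/k$, the claim follows from (2).

The largest of the three bounds is at least a constant times the expression in the theorem. ∎

## F Proofs about nonlinear rules (Section 5.3)

*Proof of Theorem 5.5.* Here $\zeta=0$.

*Upper bound.* Take $\epsilon_0=T^{-1/2}$. For $\epsilon=2^{-l}\ge\epsilon_0$, use the ladder $M_h=4^h$ with $H=l$, so that $b=O(\log T)$. Then
$$\epsilon/\rho_h=\tilde O(2^{-h}),\qquad K(M_{h+1})=\tilde O\big(T^{1-1/\alpha}2^{2h/\alpha}\big),\qquad1\le2^h\le\sqrt T.$$
Lemma 5.3 gives
$$\epsilon\,\mathbb EW_\epsilon=\tilde O\big(nT^{1-1/\alpha}\max\{1,T^{1/\alpha-1/2}\}+T+n\sqrt T\big).$$
Since $T\le n\sqrt T$, the bound follows from (9) and Lemma 5.2.

*Lower bound $\Omega(n\sqrt T)$.* Use Instances 1 and 3 of Appendix E with $\kappa$ replaced by $0$. The arguments are unchanged, because $f(x)\le\gamma x$ and (4) still holds.

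*Lower bound $\Omega(nT^{1-1/\alpha})$.* Let $\delta=T^{-1/\alpha}/16$. For every user, category 1 pays $\mathrm{Bernoulli}(2\delta)$, category 2 pays $\delta$, and the others pay $0$. Let $z(t)$ be the fraction of users who have received a reward of $1$ before round $t$. Only these users can vote for category 1, and $\mathbb Ez(k+1)=2\delta$.

Let $\tau$ be the first round $t>k$ with $z(t)>8\delta$. In each round $k<t<\tau$, a user not yet counted by $z$ becomes counted with probability at most $2\delta f(8\delta)\le2\delta/T$. Hence $\mathbb Ez(\min\{\tau,T\})\le4\delta$, and Markov's inequality gives $\mathbb P(\tau\le T)\le\frac12$.

If $\tau>T$, then in every round after the first $k$, at least half of the users cast a vote with gap at least $\delta$. Therefore $L_T\ge n\delta(T-k)/4=\Omega(nT^{1-1/\alpha})$. ∎
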